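\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}

\title{\bf Limits of Multivariable Negative Imaginary Output Feedback\\ under Parameter Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative imaginary output feedback guarantees stability against strictly negative imaginary uncertainty from a gain bound at zero frequency alone. This paper determines how much of that guarantee survives an error of size $\epsilon$ in the plant matrices. We consider strictly proper linear time-invariant controllers, and plants which meet the standard assumptions, have no zeros at the origin and admit a strictly negative imaginary nominal design. With one uncertainty channel the guarantee survives. With $m\ge2$ channels and a nondegenerate tolerance, no controller of any order retains it: the gain of the uncertainty must be bounded on a band $[0,\omega_0]$. The narrowest possible band is $\omega_0=\exp(-(\tau+o(1))/\epsilon)$, where $\tau$ is the maximal duration of a solution to a matrix differential inequality. For a fixed controller order the band is at least a power of $\epsilon$, and the best exponent grows asymptotically by $2/(m-1)$ per controller state. The constant $\tau$ is evaluated in closed form in an example.
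\end{abstract}

\section{Introduction}

Flexible structures with collocated force inputs and position outputs have the negative imaginary (NI) property. For strictly proper systems, a stable NI system in positive feedback with a strictly negative imaginary (SNI) system is stable exactly when the DC loop gain is below one \cite{LP,PL}. A controller which makes a closed loop NI therefore tolerates SNI uncertainty with resonances of any height at any frequency. The only number required of the uncertainty is a bound on its DC gain.

Synthesis methods were first developed for state feedback. They include Riccati equation designs \cite{Mabrok,DP18} and a characterization of the plants which can be made NI \cite{Shi}. It was observed in \cite{DP18} that the SNI systems do not form an open set. For a single channel this is easily remedied by asking for the strongly strict property of \cite{SSNI}.

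Output feedback has been treated with matrix inequalities \cite{Xiong,Kurawa} and with Riccati equations \cite{SL}. Dannatt and Petersen \cite{DP} form a strictly proper controller of the plant order from two dual Riccati equations, and conclude robust stability from the DC gain condition. Their main theorem specifies one uncertainty channel, although its formulas are written for matrices. Khong, Zhao and Lanzon \cite{KZL} have since shown that an NI closed loop is also necessary for this kind of robustness. These results take the plant matrices as exact. With several channels this matters, because an NI system has a symmetric DC gain, and symmetry is an equality constraint. A skew-symmetric error acts as a circulatory force, a classical cause of flutter \cite{Kirillov}. The question is whether a better controller, perhaps of much higher order, can remove this sensitivity.

Here we answer that question for the plants of \cite{DP}, assuming also that they have no zeros at the origin and that a nominal SNI design exists. Controllers are strictly proper, linear and time-invariant. With $m\ge2$ channels, the DC gain guarantee survives all small errors in the state matrix only for special sensors, and only with $m$ integrators in the controller. For a nondegenerate tolerance of size $\epsilon$, we find the narrowest band $[0,\omega_0]$ on which the gain of the uncertainty must be bounded. It is exponentially small in $1/\epsilon$, and our lower bound and construction give the same constant in the exponent. We also find the asymptotic controller order needed for a given band. In particular, a controller of the plant order $n$ needs $\omega_0\ge\epsilon^{4n/(m-1)+o(1)}$. The lower bounds do not assume that the controller came from an NI design.

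The closest earlier results are the converse theorems of \cite{KZL} and the mixed NI and small gain test of \cite{Patra}, of which Lemma~\ref{lem:test} is a variant. We know of no earlier bound on the band or the order. The integrator condition is an instance of the internal model principle \cite{FW}. The exponential law rests on the gain--phase relations of Bode \cite{Bode}, the order bound adapts an argument of Newman \cite{Newman}, and geometrically spaced poles are a familiar way to approximate a constant phase \cite{Oustaloup}.

All proofs are collected in the appendix.

\section{Notation}

$M^*$ is the conjugate transpose of $M$, $\|M\|$ is its spectral norm and $\sym M=(M+M^T)/2$. Real and imaginary parts are taken entrywise. Transfer function matrices are real and rational, and are called stable if they are proper with no poles in $\Re s\ge0$. We write
\[
H_T(\omega)=\tfrac j2\big(T(j\omega)-T(j\omega)^*\big),\qquad \psi(\omega)=\frac{\omega}{1+\omega^2}.
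\]
Thus $v^*H_Tv=-\Im(v^*Tv)$ and $H_T(-\omega)=-H_T(\omega)^T$. The logarithmic measure of a set of positive frequencies is its measure under $d\omega/\omega$. The letters $c$ and $C$ without subscripts denote positive constants which may change from line to line. They never depend on $\epsilon$, $\omega$, $\omega_0$ or the controller being tested.

\section{Preliminaries}

Only stable, strictly proper NI systems are needed. As in \cite{DP}, they are not required to be symmetric.

\begin{definition}[Negative Imaginary \cite{LP,SSNI}]
A stable, strictly proper $m\times m$ transfer function matrix $T$ is NI if $H_T(\omega)\ge0$ for all $\omega>0$, and SNI if this inequality is strict. It is strongly strictly negative imaginary (SSNI) if $H_T(\omega)\ge\beta\psi(\omega)I$ for some $\beta>0$ and all $\omega>0$.
\end{definition}

If $T$ is NI, then $H_T(0)\ge0$ has zero trace, so $T(0)$ is symmetric. A number $\gamma>0$ is fixed throughout.

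\begin{definition}[Uncertainty Class]
For $\omega_0\ge0$, $\mathcal U(\omega_0)$ is the set of SNI systems $\Delta$ with $\|\Delta(j\omega)\|<1/\gamma$ for $0\le\omega\le\omega_0$.
\end{definition}

The usual class of NI theory is $\mathcal U(0)$, and the class shrinks as $\omega_0$ increases.

\begin{lemma}[Band Stability Lemma]\label{lem:test}
Let $T$ be stable and strictly proper.
\begin{enumerate}[(a)]
\item If $H_T(\omega)\ge0$ for $\omega>\omega_0$ and $\|T(j\omega)\|\le\gamma$ for $0\le\omega\le\omega_0$, then the positive feedback interconnection of $T$ with every $\Delta\in\mathcal U(\omega_0)$ is internally stable.
\item If all these interconnections are internally stable, then
\begin{equation}\label{eq:nec}
H_T(\omega)\ge0\ \ (\omega>\omega_0),\qquad H_T(\omega)\ge-\gamma I\ \ (0<\omega\le\omega_0),\qquad \sym T(\sigma)\le\gamma I\ \ (\sigma>0).
\end{equation}
\end{enumerate}
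\end{lemma}

Before turning to synthesis, we describe how a parameter error acts at low frequencies.

\section{Static sensitivity}

Consider the uncertain system and controller
\begin{align}
\dot x&=Ax+B_1w+B_2u,& z&=C_1x,& y&=C_2x+D_{21}w,& w&=\Delta(s)z,\label{eq:plant}\\
\dot x_k&=A_kx_k+B_ky,& u&=C_kx_k,\label{eq:ctrl}
\end{align}
where $x\in\mathbb R^n$ and $w,z,u,y\in\mathbb R^m$. A controller always means a system (\ref{eq:ctrl}), of any order. We call $T$ \emph{achievable} if it is the closed-loop transfer function from $w$ to $z$ for an internally stabilizing controller. Put
\[
\Sigma_{12}(s)=\begin{bmatrix}A-sI&B_2\\C_1&0\end{bmatrix},\qquad
\Sigma_{21}(s)=\begin{bmatrix}A-sI&B_1\\C_2&D_{21}\end{bmatrix}.
\]
The following assumptions hold from here on. The first four are those of \cite{DP}.
\begin{enumerate}[{A}1.]
\item $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.
\item $C_1B_2$ is invertible.
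\item $D_{21}$ is invertible.
\item $R=C_1B_1+B_1^TC_1^T>0$.
\item $\Sigma_{12}(0)$ and $\Sigma_{21}(0)$ are invertible (no zeros at the origin).
\item Some achievable $T$ is SNI and has $T(0)<\gamma I$.
\end{enumerate}
Let $\mathcal D$ be the set of DC gains of achievable SSNI systems, and let $\mathcal X(\gamma)=\{X\in\overline{\mathcal D}:X\le\gamma I\}$.

Write $\Pi=(A,B_1,B_2,C_1,C_2,D_{21})$. A \emph{tolerance} is a compact convex set $\mathcal E=-\mathcal E$ of real perturbations of $\Pi$, containing $0$. The actual plant has data $\Pi+\epsilon E$ for an unknown $E\in\mathcal E$. Its closed-loop transfer function is denoted by $T_E$, and the nominal one by $T$.

At the frequency $s$ the plant maps $(u,y)$ to $(z,w)$ through its chain matrix \cite{Kimura},
\[
\Theta(s;\Pi)=\begin{bmatrix}C_1&0\\0&I\end{bmatrix}\Sigma_{21}(s)^{-1}\begin{bmatrix}-B_2&0\\0&I\end{bmatrix}.
\]
By A5 this matrix is analytic and invertible near $s=0$. Let
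\[
\Phi(s,E)=\Theta(s;\Pi+E)\Theta(s;\Pi)^{-1},\qquad J=\frac12\begin{bmatrix}0&-I\\I&0\end{bmatrix}.
\]
Then $\Phi(0,\epsilon E)^TJ\Phi(0,\epsilon E)=J+\epsilon S_\epsilon(E)$, where $S_\epsilon(E)=S(E)+O(\epsilon)$ is real and skew-symmetric and $S$ is linear. For real symmetric $X$ define
\[
\Omega(X,E)=j\begin{bmatrix}X&I\end{bmatrix}S(E)\begin{bmatrix}X\\I\end{bmatrix}.
\]
This matrix is Hermitian and purely imaginary. It measures the first order loss of symmetry in a closed loop with DC gain $X$.

\begin{lemma}[Low Frequency Perturbation Lemma]\label{lem:chain}
Suppose a controller stabilizes both $\Pi$ and $\Pi+\epsilon E$, where $E\in\mathcal E$, $0<\epsilon\le c$ and $0\le\omega\le c$. Then $H_{T_E}(\omega)\ge0$ if and only if
\begin{equation}\label{eq:chain}
H_T(\omega)+\epsilon\,G^*\big(jS_\epsilon(E)+W\big)G\ge0,\qquad G=\begin{bmatrix}T(j\omega)\\I\end{bmatrix},
\end{equation}
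where $W$ is a Hermitian matrix, independent of the controller, with $\|W\|\le C\omega$. If $\|T(j\omega)-X\|\le\delta\le1$ for a real symmetric $X$ with $\|X\|\le\gamma+1$, then the second term of (\ref{eq:chain}) equals $\epsilon\Omega(X,E)+O(\epsilon(\delta+\epsilon+\omega))$.
\end{lemma}

\begin{definition}[Nondegenerate Tolerance]
The tolerance is nondegenerate if $m\ge2$ and, for every $X\in\mathcal X(\gamma)$ and every orthonormal pair $v_1,v_2\in\mathbb R^m$, there is an $E\in\mathcal E$ with $v_1^T\Omega(X,E)v_2\ne0$.
\end{definition}

In words, the tolerance can disturb the reciprocity of any two channels. The next lemma shows that this is typical.

\begin{lemma}\label{lem:generic}
If $E$ changes $A$ by $E_A$ and $B_1$ by $E_B$, and nothing else, then $\Omega(X,E)=\frac j2(X'-X'^T)$, where
\begin{equation}\label{eq:sens}
X'=M_l(E_AM_r+E_B),\quad
M_l=\begin{bmatrix}-C_1&X\end{bmatrix}\Sigma_{21}(0)^{-1}\begin{bmatrix}I\\0\end{bmatrix},\quad
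M_r=\begin{bmatrix}I&0\end{bmatrix}\Sigma_{12}(0)^{-1}\begin{bmatrix}-B_1\\X\end{bmatrix}.
\end{equation}
If $m\ge2$ and both $[B_1\ \ B_2]$ and $[C_1^T\ \ C_2^T]$ have rank $2m$, then every tolerance which contains all small perturbations of $A$ is nondegenerate.
\end{lemma}

The rank conditions hold for generic plant data when $n\ge2m$.

\section{Dynamic output feedback under parameter tolerances}

\begin{definition}[Robust Controller]
For $\epsilon>0$, a controller is $(\epsilon,\omega_0)$-robust if it internally stabilizes (\ref{eq:plant}) with data $\Pi+\epsilon E$, for every $E\in\mathcal E$ and every $\Delta\in\mathcal U(\omega_0)\cup\{0\}$. The infimum of the $\omega_0$ for which such a controller exists is $\omega_*(\epsilon)$. The least order of such a controller is $k_*(\epsilon,\omega_0)$.
\end{definition}

The first result concerns the DC gain guarantee itself, which is the case $\omega_0=0$.

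\begin{theorem}\label{thm:imp}
Consider the system (\ref{eq:plant}) satisfying A1--A6.
\begin{enumerate}[(a)]
\item If $m=1$, an $(\epsilon,0)$-robust controller exists for all small $\epsilon$.
\item Let $m\ge2$ and let $\mathcal E$ contain all small perturbations of $A$. If a controller is $(\epsilon,0)$-robust and $X=T(0)$, then $\dim\ker A_k\ge m$ and
\begin{equation}\label{eq:read}
C_1=-XD_{21}^{-1}C_2 .
\end{equation}
\item If (\ref{eq:read}) holds for some $X\in\mathcal D$ with $X<\gamma I$, and $\mathcal E$ perturbs only $A$, $B_1$ and $B_2$, then an $(\epsilon,0)$-robust controller exists for all small $\epsilon$.
\end{enumerate}
\end{theorem}

To measure what is lost when the guarantee fails, we use the following quantity.

\begin{definition}[Gain Path]
A gain path of duration $t$ is an absolutely continuous function $X$ from $[0,t]$ to the real symmetric matrices such that $X(0)\in\mathcal D$ and, for almost every $r$,
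\begin{equation}\label{eq:path}
\dot X(r)\ge\frac2\pi\,\Omega(X(r),E)\qquad\text{for all }E\in\mathcal E.
\end{equation}
Let $\tau(\gamma)$ be the supremum of the durations of gain paths with $X(t)<\gamma I$, and let $\tau(\gamma+)=\lim_{\delta\downarrow0}\tau(\gamma+\delta)$.
\end{definition}

We can now state the main result.

\begin{theorem}\label{thm:band}
Consider the system (\ref{eq:plant}) satisfying A1--A6, and let $t>0$.
\begin{enumerate}[(a)]
\item If $t<\tau(\gamma)$, then for all small $\epsilon$ there is an $(\epsilon,e^{-t/\epsilon})$-robust controller, of order $O(1/\epsilon)$.
\item If $t>\tau(\gamma+)$, then for all small $\epsilon$ there is no $(\epsilon,e^{-t/\epsilon})$-robust controller of any order.
\item If the tolerance is nondegenerate, then $0<\tau(\gamma)=\tau(\gamma+)<\infty$, and so
\[
\omega_*(\epsilon)=\exp\Big(-\frac{\tau(\gamma)+o(1)}{\epsilon}\Big)\qquad(\epsilon\to0).
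\]
\end{enumerate}
\end{theorem}

\begin{remark}
The matrix $X(r)$ represents the closed-loop gain near the frequency $e^{-r/\epsilon}$, and $\frac\pi2\epsilon\dot X$ represents the damping there. Inequality (\ref{eq:path}) says that the damping dominates the circulatory term. Each decade protected in this way raises the gain, until the DC gain bound is used up.
\end{remark}

The next result gives the cost of a narrow band in controller states.

\begin{theorem}\label{thm:order}
Consider the system (\ref{eq:plant}) satisfying A1--A6, with a nondegenerate tolerance. Let $\epsilon\to0$, let $0<\omega_0\le\epsilon$ depend on $\epsilon$, and put $\ell=\log(1/\omega_0)$.
\begin{enumerate}[(a)]
\item If $\epsilon\ell\to0$, then
\[
(1-o(1))\kappa-n\le k_*(\epsilon,\omega_0)\le(1+o(1))\kappa+C,\qquad
\kappa=\frac{m-1}{2}\,\frac{\ell}{\log(1/(\epsilon\ell))}.
\]
\item If $\epsilon\ell\to t\in(0,\tau(\gamma))$, then $c/\epsilon\le k_*(\epsilon,\omega_0)\le C/\epsilon$ for small $\epsilon$, with constants depending on $t$.
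\end{enumerate}
\end{theorem}

For $\omega_0=\epsilon^\alpha$ with $\alpha\ge1$ we have $\kappa\to(m-1)\alpha/2$. Since $n\ge m$ by A2, this gives the following.

\begin{corollary}
Under the same assumptions, $(\epsilon,\omega_0)$-robust controllers of a fixed order $k$ require
\[
\omega_0\ge\epsilon^{2(k+n)/(m-1)+o(1)}.
\]
For every large $k$, order $k$ suffices for $\omega_0=\epsilon^{2(k-C)/(m-1)}$ and small $\epsilon$, with $C$ independent of $k$. Controllers of order $n$, as used in \cite{DP}, require $\omega_0\ge\epsilon^{4n/(m-1)+o(1)}$.
\end{corollary}

Two further lemmas are used in the proofs. The first supplies the controllers.

\begin{lemma}[Slow Pole Lemma]\label{lem:slow}
\leavevmode
\begin{enumerate}[(a)]
\item Every achievable NI system has $T(0)>0$. The set $\mathcal D$ contains a matrix $X<\gamma I$. If $X\in\mathcal D$ and $Y\ge0$ is real, then $X+Y\in\mathcal D$.
\item Fix $X_0\in\mathcal D$ and $\gamma'<\gamma$. There are constants $a\in(0,1]$, $c$ and $C$ with the following property. Let
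\[
N(s)=\sum_i\frac{a_i}{s+a_i}Y_i,\qquad 0<a_i\le a,\quad Y_i\ge0\text{ real},\quad X_0+\sum_iY_i\le\gamma'I .
\]
Then some stabilizing controller of order at most $C+\sum_i\operatorname{rank}Y_i$ gives
\begin{equation}\label{eq:slow}
\|T(j\omega)-X_0-N(j\omega)\|\le C\omega,\qquad H_T(\omega)\ge H_N(\omega)+c\psi(\omega)I\qquad(\omega\ge0).
\end{equation}
For $\omega_0\le\epsilon\le c$, this controller is $(\epsilon,\omega_0)$-robust provided that (\ref{eq:chain}) holds for all $E\in\mathcal E$ and $\omega_0\le\omega\le C\epsilon$.
\end{enumerate}
\end{lemma}

The second shows that every robust closed loop is close to a monotone real symmetric function at most frequencies.

\begin{lemma}[Gain Profile Lemma]\label{lem:profile}
Let $T$ be achievable and satisfy (\ref{eq:nec}) with $\omega_0>0$. For $\omega\ge\omega_0$ put
\[
\Xi(\omega)=\frac2\pi\int_\omega^\infty\Re H_T(\nu)\,\frac{d\nu}{\nu}.
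\]
\begin{enumerate}[(a)]
\item $\int_{\omega_0}^\infty\|H_T(\nu)\|\,d\nu/\nu\le C$, and $0\le\Xi(\omega)\le(\gamma+C\sqrt{\omega_0/\omega})I$ for $\omega\ge4\omega_0$.
\item For $0<\delta\le1$, the set of $\omega>\omega_0$ with $\|T(j\omega)-\Xi(\omega)\|>\delta$ has logarithmic measure at most $C/\delta$.
\item If $0<\sigma\le c$ and $\omega_0\le\sigma^3$, then $\Xi(\omega)+C\sigma I\in\mathcal D$ for $\omega_0\le\omega\le\sigma^2$.
\end{enumerate}
\end{lemma}

\section{Illustrative example}

Consider $m\ge2$ identical channels with cross-coupling at the uncertainty input,
\[
\dot x=(I+\epsilon E)w+u,\qquad z=x,\qquad y=x+w,\qquad \|E\|\le1 .
\]
Assumptions A1--A5 are immediate. For $a>0$, the controller $u=-\frac{a}{s+a+1}y$ places the nominal poles at $-a$ and $-1$, and gives
\[
T_E(s)=\frac{1}{s+a}I+\epsilon\,\frac{s+a+1}{(s+a)(s+1)}E .
\]
The nominal closed loop is SSNI. Hence A6 holds for every $\gamma$, and by Lemma~\ref{lem:slow}(a) the set $\mathcal D$ consists of all positive definite matrices. If $E$ is skew-symmetric with norm one, this controller loses the NI inequality for $\omega<(a(a+1)+o(1))\epsilon$.

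In (\ref{eq:sens}) we have $M_l=I+X=:Y$, so that $\Omega(X,E)=\frac j2(YE-E^TY)$. The tolerance is nondegenerate, because $Y(v_1v_2^T-v_2v_1^T)\ne0$ for $X\ge0$.

To compute $\tau$, fix a time and use an orthonormal basis $e_1,\dots,e_m$ in which $Y$ is diagonal at that time. Taking $E=e_ie_l^T-e_le_i^T$ with $i\neq l$ in (\ref{eq:path}) gives
\[
\dot Y_{ii}\dot Y_{ll}\ge\frac{(Y_{ii}+Y_{ll})^2}{\pi^2}\ge\frac{4}{\pi^2}Y_{ii}Y_{ll},
\qquad\text{so}\qquad
\frac{\dot Y_{ii}}{Y_{ii}}+\frac{\dot Y_{ll}}{Y_{ll}}\ge\frac4\pi .
\]
Summing over pairs shows that $\log\det Y$ grows at a rate of at least $2m/\pi$. Since $I<Y<(1+\gamma)I$, the duration is less than $\frac\pi2\log(1+\gamma)$. The gain paths $Y(r)=(1+\eta)e^{2r/\pi}I$ approach this bound as $\eta\downarrow0$. Theorem~\ref{thm:band} therefore gives
\[
\omega_*(\epsilon)=(1+\gamma)^{-(\pi/2+o(1))/\epsilon}.
\]
The exponential rate is the same for all $m\ge2$, whereas $\omega_*(\epsilon)=0$ for $m=1$ and small $\epsilon$.

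\section{Conclusions}

Under A1--A6, the DC gain guarantee of NI output feedback survives small parameter errors when there is one uncertainty channel. With several channels and a nondegenerate tolerance, no strictly proper linear time-invariant controller retains it. A gain bound on an exponentially narrow band is then necessary and sufficient, and such a band costs a number of controller states of order $1/\epsilon$. Our lower bounds use SNI uncertainties which need not be symmetric. The corresponding limits for symmetric uncertainty, and for time-varying or nonlinear controllers, are not settled here.

\section{Appendix: Proofs}

We use the following dispersion relation. If $T$ is stable and strictly proper, Cauchy's formula gives $T(s)=\frac1{2\pi}\int_{\mathbb R}\frac{T(j\nu)-T(j\nu)^*}{s-j\nu}\,d\nu$ for $\Re s>0$, since the conjugate term integrates to zero. Combining $\nu$ and $-\nu$ yields
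\begin{equation}\label{eq:kk}
T(s)=\frac2\pi\int_0^\infty\frac{\nu\Re H_T(\nu)+s\Im H_T(\nu)}{s^2+\nu^2}\,d\nu .
\end{equation}
Here $\Re H_T$ is symmetric and $\Im H_T$ is skew-symmetric.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
(a) Let $0<\mu\le1$, $z=T(j\omega)w$ and $w=\mu\Delta(j\omega)z$. If $0\le\omega\le\omega_0$, the gain bounds force $w=0$. If $\omega>\omega_0$, then
\[
w^*H_Tw+\mu z^*H_\Delta z=-\Im(w^*z+z^*w)=0,
\]
so $z=0$ and $w=0$. Thus no closed-loop eigenvalue meets the imaginary axis as $\mu$ goes from $0$ to $1$.

(b) Suppose $v^*H_T(\omega_1)v<-b$ for a unit vector $v\in\mathbb C^m$, $\omega_1>0$ and $b>0$, where either $\omega_1>\omega_0$ or $b>\gamma$. For small $\eta>0$, put $\beta=\eta b/\omega_1$ and
\[
\Delta(s)=\frac{\eta\,vv^*}{(\beta+j)s+\omega_1}+\frac{\eta\,\bar vv^T}{(\beta-j)s+\omega_1}+\frac{\eta}{s+1}I .
\]
This system is real and stable. At $s=j\omega$ the first two denominators are $\omega_1\mp\omega+j\beta\omega$, so it is SNI. Its gain is at most $1/b+O(\eta)$ at every frequency, and is $O(\eta)$ on $[0,\omega_0]$ if $\omega_1>\omega_0$. Hence $\Delta\in\mathcal U(\omega_0)$.

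At $s=j\omega_1+\eta\lambda$, locally uniformly in $\Re\lambda>0$,
\[
\det(I-\Delta T)\to1-\frac{v^*T(j\omega_1)v}{j(b+\lambda)}\qquad(\eta\to0).
\]
The limit vanishes at a point with real part $-b-v^*H_T(\omega_1)v>0$. By Hurwitz's theorem the interconnection is unstable for small $\eta$. This proves the first two inequalities.

Now suppose $v^TT(\sigma)v>\gamma$ for a real unit vector $v$. Take $\Delta=\frac{\mu a}{s+a}vv^T+\frac{\eta}{s+1}I$, with $\mu$ slightly below $1/\gamma$, $a$ large and $\eta$ small. Then $\Delta\in\mathcal U(\omega_0)$, and $\det(I-\Delta T)$ is negative at $\sigma$ and tends to $1$ at $+\infty$. It has a positive real zero, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Take the nominal steady state at frequency $\omega$ with input $w$. Keep $(x_k,u,y)$ fixed and solve the perturbed plant equations for $(x,w)$. The result is a steady state of the perturbed loop, whose pair $(z,w)$ is $\Phi(j\omega,\epsilon E)Gw$. Steady states of a stable system are unique, and $\Phi$ is invertible. So the range of $\Phi G$ is the whole graph of $T_E(j\omega)$.

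Since $H_T=G^*jJG$, and likewise for $T_E$, we have $H_{T_E}\ge0$ if and only if $G^*j\Phi^*J\Phi G\ge0$. The function $\Phi$ is jointly analytic and $\Phi(s,0)=I$. Hence $\Phi(j\omega,\epsilon E)=\Phi(0,\epsilon E)+O(\epsilon\omega)$, which gives (\ref{eq:chain}). The last statement follows on replacing $T(j\omega)$ by $X$ and $S_\epsilon$ by $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
The plant equilibrium with $z=Xw$ has $x=M_rw$. With $(u,y)$ fixed, its derivative $(x',w')$ in $\epsilon$ solves
\[
\Sigma_{21}(0)\begin{bmatrix}x'\\w'\end{bmatrix}=-\begin{bmatrix}E_Ax+E_Bw\\0\end{bmatrix}.
\]
Write $C_1x'=Z'w$ and $w'=W'w$. Then $Z'-XW'=X'$. By definition, $\Omega$ is the derivative at $\epsilon=0$ of
\[
\tfrac j2\big[(I+\epsilon W')^T(X+\epsilon Z')-(X+\epsilon Z')^T(I+\epsilon W')\big],
\]
which is $\frac j2(X'-X'^T)$.

If $M_rv=0$, then $B_1v$ lies in the range of $B_2$. If $M_l^Tv=0$, then $C_1^Tv$ lies in the range of $C_2^T$. So the rank conditions make $M_r$ and $M_l^T$ injective. For $E_B=0$, the number $v_1^T(X'-X'^T)v_2$ is the trace inner product of $E_A$ with $M_l^T(v_1v_2^T-v_2v_1^T)M_r^T$, and this matrix is nonzero.
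\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
We use the Youla parametrization \cite[Ch.~12]{ZDG}. Choose $F$ and $L$ with $A+B_2F$ and $A+LC_2$ Hurwitz. The achievable systems are $T_1+T_2QT_3$ with $Q$ stable and strictly proper, where $T_1$ is fixed and
\[
T_2=C_1(sI-A-B_2F)^{-1}B_2,\qquad T_3=D_{21}+C_2(sI-A-LC_2)^{-1}(B_1+LD_{21}).
\]
The controller can be realized with order $n+\deg Q$. Every closed-loop transfer function from additive disturbances to $(x,u)$ is affine in $Q$, with fixed stable coefficients.

Every achievable $T$ satisfies $\omega H_T(\omega)\to R/2>0$ as $\omega\to\infty$. If $T$ is NI, letting $s\downarrow0$ in the symmetric part of (\ref{eq:kk}) gives $T(0)>0$.

Let $T_a$ be the system in A6. Since $H_{T_a}$ is rational, bounded and positive definite for $\omega>0$, there is an integer $\mu\ge2$ with $H_{T_a}\ge c\,\omega^{\mu-1}(1+\omega^\mu)^{-1}I$. By A5, $T_2(0)$ and $T_3(0)$ are invertible. So there are stable scalar functions $\theta_2,\theta_3$, nonzero at the origin, with $\theta_2T_2^{-1}$ and $\theta_3T_3^{-1}$ stable. Multiplying $\theta_2$ by a polynomial in $s/(s+1)$, we arrange that $\theta=\theta_2\theta_3$ satisfies
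\begin{equation}\label{eq:theta}
|\theta(j\omega)-1|\le C\frac{\omega^\mu}{1+\omega^\mu}\le C\omega\psi(\omega).
\end{equation}
For stable, strictly proper $N$, adding $\theta N$ preserves achievability, since it adds $(\theta_2T_2^{-1})N(\theta_3T_3^{-1})$ to $Q$.

For $Y_i\ge0$ and complex $\lambda_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big\|\sum_i\lambda_iY_i\Big\|\le\max_i|\lambda_i|\,\Big\|\sum_iY_i\Big\| .
\end{equation}
So any $N=\sum_i\frac{a_i}{s+a_i}Y_i$ with $0<a_i\le a$ has $\|N(j\omega)\|\le\|N(0)\|\min(1,a/\omega)$.

(a) Take $N=\frac{a\beta}{s+a}I$ with $a$ and $\beta$ small and positive. By (\ref{eq:theta}), $H_{T_a}$ dominates the error $(\theta-1)N$. Thus $T_a+\theta N$ is SSNI, with DC gain $T_a(0)+\beta I<\gamma I$. In the same way, if $T_b$ is achievable and SSNI, so is $T_b+\theta\frac{a}{s+a}Y$ for small $a$.

(b) Let $T_b$ be achievable and SSNI with $T_b(0)=X_0$, and put $T=T_b+\theta N$. The order bound follows from the formula for $Q$. Since $\|(\theta-1)N\|\le Ca\psi$, (\ref{eq:slow}) holds for small $a$.

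The $H_\infty$ norm of $Q$ is bounded independently of $N$. By the small gain theorem, the controller stabilizes every $\Pi+\epsilon E$ for $\epsilon\le c$, and the transfer functions from $w$ to $x$ and $u$ change by $O(\epsilon)$. By the state equation, so does the transfer function from $w$ to $\dot x$. Therefore
\begin{equation}\label{eq:close}
\|T_E(j\omega)-T(j\omega)\|\le\frac{C\epsilon}{1+\omega}.
\end{equation}
With (\ref{eq:slow}), this gives $H_{T_E}(\omega)\ge0$ for $\omega\ge C\epsilon$. Lemma~\ref{lem:chain} and the hypothesis give the same for $\omega_0\le\omega\le C\epsilon$. For $\omega\le\epsilon$, (\ref{eq:slow}), (\ref{eq:cs}) and (\ref{eq:close}) give $\|T_E(j\omega)\|\le\gamma'+C\epsilon\le\gamma$. Now apply Lemma~\ref{lem:test}(a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Write $H=H_T$. By (\ref{eq:nec}), $H^+=H+\gamma\mathbf 1_{(0,\omega_0]}I\ge0$. Taking traces in (\ref{eq:kk}) and using $\sym T(\sigma)\le\gamma I$ gives
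\[
\frac2\pi\int_0^\infty\frac{\nu\tr H^+(\nu)}{\sigma^2+\nu^2}\,d\nu\le m\gamma\Big(1+\frac1\pi\log\Big(1+\frac{\omega_0^2}{\sigma^2}\Big)\Big)\qquad(\sigma>0).
\]
The choice $\sigma=\omega_0$ proves the first bound in (a). Next integrate over $0<\sigma<\omega_0$. Since $\arctan(\omega_0/\nu)\ge\pi/4$ for $\nu\le\omega_0$, we obtain $\int_0^{\omega_0}\|H\|\,d\nu\le C\omega_0$. Hence, for $\Re s>0$ and $|s|\ge2\omega_0$,
\begin{equation}\label{eq:kk2}
T(s)=\frac2\pi\int_{\omega_0}^\infty\frac{\nu^2\Re H(\nu)+s\nu\Im H(\nu)}{s^2+\nu^2}\,\frac{d\nu}\nu+O\Big(\frac{\omega_0}{|s|}\Big).
\end{equation}
In particular $\|T(\sigma)\|\le C$ for real $\sigma\ge2\omega_0$. The symmetric part of (\ref{eq:kk2}) at $s=\sqrt{\omega\omega_0}$ gives $(1+\omega_0/\omega)^{-1}\Xi(\omega)\le(\gamma+C\sqrt{\omega_0/\omega})I$. This completes (a).

(b) Discard the frequencies below $C\omega_0/\delta$, which have logarithmic measure at most $C/\delta$. At the others the error in (\ref{eq:kk2}) is at most $\delta/2$. Let $f(r)=H(e^r)$ for $e^r>\omega_0$, and $f(r)=0$ otherwise. By (a), $\|f\|_{L^1}\le C$. Let $s\to j\omega$ in (\ref{eq:kk2}). By the Plemelj formula, up to that error, $T(j\omega)-\Xi(\omega)$ equals
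\[
-jf(\log\omega)+\frac2\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\Big[\Big(\frac1{1-e^{-2r}}-\mathbf 1_{r>0}\Big)\Re f(\log\omega+r)+\frac{j\Im f(\log\omega+r)}{2\sinh r}\Big]dr .
\]
Each of the two real kernels is $\mathbf 1_{|r|<1}/(2r)$ plus an integrable function. The first term and the integrable parts are handled by Markov's inequality. The singular parts are handled by the weak type inequality for the maximal Hilbert transform \cite[Ch.~II]{Stein}: the set of $\xi$ where $\sup_{b>0}|\int_{|r|>b}g(\xi+r)\,dr/r|>\delta$ has measure at most $C\|g\|_{L^1}/\delta$.

(c) We remove the part of $T$ below the frequency $\sigma$ while preserving achievability. Fix an achievable SSNI system $T_b$, and let $V=T-T_b=T_2Q_VT_3$. With $\theta$ as in (\ref{eq:theta}), define
\[
U(s)=\frac\sigma2\Big(\frac{V(\sigma)}{\sigma-s}+\frac{V(\sigma)^T}{\sigma+s}\Big),\qquad
\tilde T=T_b+\frac{s^2}{s^2-\sigma^2}V+\frac{\theta}{\theta(\sigma)}U .
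\]
The residues at $s=\sigma$ cancel. We have $\tilde T-T_b=T_2\tilde QT_3$, where
\[
\tilde Q=\frac{s^2}{s^2-\sigma^2}Q_V+\frac1{\theta(\sigma)}(\theta_2T_2^{-1})U(\theta_3T_3^{-1})
\]
is strictly proper. Its only possible pole in $\Re s\ge0$ is $\sigma$. That pole is absent, because $T_2(\sigma)$ and $T_3(\sigma)$ are invertible for small $\sigma$. So $\tilde T$ is achievable.

On the imaginary axis $U$ is Hermitian, with norm at most $C\sigma/\omega$. With $\lambda=\omega^2/(\omega^2+\sigma^2)$, (\ref{eq:theta}) gives
\[
H_{\tilde T}\ge(1-\lambda)H_{T_b}+\lambda H-C\sigma\psi I\ge-C\sigma\psi I .
\]
The second step uses $\lambda H\ge-\gamma\omega^2\sigma^{-2}I\ge-\gamma\sigma\omega I$ for $\omega\le\omega_0\le\sigma^3$. Hence $(1-\eta)\tilde T+\eta T_b$ is achievable and SSNI when $\eta$ is a suitable constant multiple of $\sigma$. Its DC gain is
\[
T_b(0)+(1-\eta)\frac{\sym V(\sigma)}{\theta(\sigma)}=\sym T(\sigma)+O(\sigma).
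\]
Splitting the integral in (\ref{eq:kk2}) at $\nu=\sigma^2$ shows that $\sym T(\sigma)\le\Xi(\sigma^2)+C\sigma^2I$. Also $\Xi(\sigma^2)\le\Xi(\omega)$. The claim now follows from Lemma~\ref{lem:slow}(a).
\end{proof}

We now prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
(b) By Lemma~\ref{lem:test}(b), every $T_E$ is NI. In particular $H_T(0)=0$ and $X>0$. Since $\mathcal E$ is convex, the controller is also robust for every smaller $\epsilon$. Apply (\ref{eq:chain}) at $\omega=0$ to $\pm E$ and let $\epsilon\to0$. This gives $\Omega(X,E)=0$, so $M_lE_AM_r$ is symmetric for every $E_A$.

Since $C_1M_r=X$, the matrix $M_r^T$ maps onto $\mathbb R^m$. Taking $E_A$ of rank one shows that $(M_l\xi)v^T$ is symmetric for all $\xi\in\mathbb R^n$ and $v\in\mathbb R^m$. As $m\ge2$, it follows that $M_l=0$. Thus $[-C_1\ \ X]$ is a left multiple of $[C_2\ \ D_{21}]$, which is (\ref{eq:read}).

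Equation (\ref{eq:read}) says that $z-Xw=-XD_{21}^{-1}y$. Hence the closed-loop equilibrium for any constant $w$ has $y=0$ and $A_kx_k=0$. If $x_k=0$, then $(u,y)=0$, and so $w=0$ by A5. The map $w\mapsto x_k\in\ker A_k$ is therefore injective.

(a), (c) Fix a controller with an SSNI closed loop and $T(0)=X<\gamma I$, where in (c) $X$ is the given matrix. In (a), $T_E(0)$ is a scalar. In (c), the nominal equilibria have $y=0$. The perturbed equilibria are obtained by keeping $(x_k,u,y)$ fixed, as in the proof of Lemma~\ref{lem:chain}, and (\ref{eq:read}) is unaffected by the perturbation. So $T_E(0)=X$.

In both cases $H_{T_E}-H_T$ vanishes at $\omega=0$. For this fixed controller its derivative in $\omega$ is $O(\epsilon)$, and (\ref{eq:close}) holds. So $H_{T_E}-H_T=O(\epsilon\psi)$. For small $\epsilon$, $T_E$ is NI with $\|T_E(0)\|\le\gamma$, and Lemma~\ref{lem:test}(a) applies.
\end{proof}

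\begin{proof}[Proof of Theorem~\ref{thm:band}]
Since $0\in\mathcal E$, gain paths are nondecreasing, and so they remain in $\mathcal D$. Let $\Lambda$ be a Lipschitz constant of $\frac2\pi\Omega(\cdot,E)$ on $\|X\|\le\gamma+1$, valid for all $E\in\mathcal E$. Constants in this proof may depend on $t$.

(a) Take a gain path of duration $t_1>t$ with $X(t_1)<\gamma I$. Adding $\eta e^{(\Lambda+1)r}I$ to it, with $\eta>0$ small, we may assume that
\begin{equation}\label{eq:strict}
\dot X\ge\tfrac2\pi\Omega(X,E)+\eta I\quad(E\in\mathcal E),\qquad X(t_1)\le\gamma'I,\quad\gamma'<\gamma .
\end{equation}
Fix a small step $b>0$. Apply Lemma~\ref{lem:slow}(b) with $X_0=X(0)$ and
\[
a_i=ae^{-ib},\qquad Y_i=X((i+1)b\epsilon)-X(ib\epsilon),\qquad0\le i<\lfloor t_1/(b\epsilon)\rfloor .
\]
The controller has order $O(1/\epsilon)$.

Let $e^{-t/\epsilon}\le\omega\le C\epsilon$ and put $r=\epsilon\log(a/\omega)$. Then $r/\epsilon\to\infty$ and $r\le t<t_1$. The estimates below are uniform in $\omega$ and $E$. Since $|\frac{a_i}{j\omega+a_i}-\mathbf 1_{a_i\ge\omega}|\le e^{-|r/\epsilon-ib|}$, and $X$ is monotone and uniformly continuous, (\ref{eq:slow}) gives $T(j\omega)=X(r)+o(1)$. Moreover,
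\[
H_N(\omega)=\sum_i\frac{Y_i}{2\cosh(r/\epsilon-ib)},\qquad
Y_i\ge b\epsilon\Big(\tfrac2\pi\Omega(X(ib\epsilon),E)+(\eta-o(1))I\Big),
\]
where the inequality comes from (\ref{eq:strict}). The weights $b/(2\cosh(r/\epsilon-ib))$ form a Riemann sum with total $\pi/2+O(b)+o(1)$. Those with $|ib\epsilon-r|>\sqrt\epsilon$ have total $o(1)$. If $b$ is small enough in terms of $\eta$, we conclude that
\[
H_T(\omega)\ge H_N(\omega)\ge\epsilon\big(\Omega(X(r),E)+\eta I\big)\qquad(E\in\mathcal E)
\]
for all small $\epsilon$. Using this with $-E$, the left side of (\ref{eq:chain}) is at least $\epsilon(\eta-o(1))I$. So the controller is $(\epsilon,e^{-t/\epsilon})$-robust.

(b) Suppose that $(\epsilon,\omega_0)$-robust controllers exist with $\omega_0=e^{-t/\epsilon}$, along a sequence $\epsilon\to0$. By Lemma~\ref{lem:test}(b), Lemma~\ref{lem:profile} applies to their nominal closed loops, and $H_{T_E}(\omega)\ge0$ for $\omega>\omega_0$. Fix $0<t_1<t$ and put
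\[
\omega(r)=\epsilon e^{-r/\epsilon},\qquad X(r)=\Xi(\omega(r)),\qquad0\le r\le t_1 .
\]
Then $\dot X(r)=\frac2{\pi\epsilon}\Re H_T(\omega(r))\ge0$. Apply Lemma~\ref{lem:profile} with $\delta=\sigma=\sqrt\epsilon$. It gives
\[
X(0)+C\sqrt\epsilon\,I\in\mathcal D,\qquad X(t_1)\le(\gamma+o(1))I,
\]
and $\|T(j\omega(r))-X(r)\|\le\sqrt\epsilon$ outside a set of $r$ of measure at most $C\sqrt\epsilon$.

Outside this set, Lemma~\ref{lem:chain} gives $H_T\pm\epsilon\Omega(X,E)\ge-C\epsilon^{3/2}I$ for all $E\in\mathcal E$. Conjugate the inequality with the plus sign and average it with the other. Since $\Omega$ is purely imaginary, this yields $\Re H_T\ge\epsilon\Omega(X,E)-C\epsilon^{3/2}I$. On the exceptional set we use only $\dot X\ge0$ and $\|\Omega\|\le C$. Altogether there is a function $e\ge0$ with
\[
\dot X+eI\ge\tfrac2\pi\Omega(X,E)\quad(E\in\mathcal E),\qquad\int_0^{t_1}e\,dr\le C\sqrt\epsilon .
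\]
Let $\dot g=\Lambda g+e$ with $g(0)=C\sqrt\epsilon$. Then $g=O(\sqrt\epsilon)$ on $[0,t_1]$, and $X+gI$ is a gain path ending below $(\gamma+o(1))I$. Hence $t_1\le\tau(\gamma+)$. As $t_1<t$ was arbitrary, $t\le\tau(\gamma+)$.

(c) A short path with $\dot X=CI$, started at a point of $\mathcal D$ below $\gamma I$, shows that $\tau(\gamma)>0$. The compact sets $\mathcal X(\gamma+\delta)$ decrease to $\mathcal X(\gamma)$ as $\delta\downarrow0$. By nondegeneracy and compactness, there are $c_0>0$ and $\delta_0\in(0,1]$ such that
\begin{equation}\label{eq:nondeg}
\max_{E\in\mathcal E}|v_1^T\Omega(X,E)v_2|\ge c_0\qquad\text{for all }X\in\mathcal X(\gamma+\delta_0)\text{ and orthonormal }v_1,v_2\in\mathbb R^m .
\end{equation}
Consider a gain path ending below $(\gamma+\delta)I$, where $\delta\le\delta_0$. Compress (\ref{eq:path}) to the span of $v_1,v_2$ and take the determinant. Since $\dot X$ is real and $\Omega$ is purely imaginary,
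\[
(v_1^T\dot Xv_1)(v_2^T\dot Xv_2)\ge(2c_0/\pi)^2 .
\]
Integrate the square root over $[r,r']$ and use the Cauchy--Schwarz inequality. Because $v_1$ is arbitrary and $0\le X\le(\gamma+1)I$,
\[
X(r')-X(r)\ge\frac{(2c_0/\pi)^2(r'-r)^2}{\gamma+1}I .
\]
So the duration is bounded. Also, deleting the last $C\sqrt\delta$ units of time lowers the end point by at least $\delta I$. Hence $\tau(\gamma+\delta)\le\tau(\gamma)+C\sqrt\delta$. The formula for $\omega_*$ now follows from (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
\emph{Lower bounds.} Take an $(\epsilon,\omega_0)$-robust controller of order $k$. For $\omega>\omega_0$, let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $H_T(\omega)$. Fix a small $\delta>0$, and write $C_\delta$ for constants depending on it.

Apply Lemma~\ref{lem:profile} with $\sigma=\delta$ on the interval $[\omega_0/\delta^2,\delta^2]$. On a set of logarithmic measure at least $\ell-C_\delta$, the matrix $T(j\omega)$ is within $C\delta$ of some $X\in\mathcal X(\gamma+C\delta)$.

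Every two-dimensional subspace of $\mathbb C^m$ contains a unit vector $v$ with $v^Tv=0$. Such a vector has the form $(v_1+jv_2)/\sqrt2$ with $v_1,v_2$ real and orthonormal, and then $|v^*\Omega v|=|v_1^T\Omega v_2|$. For small $\delta$ and $\epsilon$, (\ref{eq:chain}) and (\ref{eq:nondeg}) give $v^*H_Tv\ge c_0\epsilon/2$ on the set above. Taking the subspace of the two smallest eigenvalues shows that $\lambda_{m-1}\ge c_0\epsilon/2$ there.

By Lemma~\ref{lem:profile}(a), $\lambda_1>C/(\delta\ell)$ only on a set of logarithmic measure at most $\delta\ell$. Thus
\begin{equation}\label{eq:window}
c_0\epsilon/2\le\lambda_{m-1}\le\lambda_1\le C/(\delta\ell)
\end{equation}
on a set $\mathcal G\subset(\omega_0,\infty)$ of logarithmic measure at least $(1-\delta)\ell-C_\delta$.

Let $A_c$ be the nominal closed-loop state matrix. For $\eta>0$,
\[
\det(H_T(\omega)-\eta I)=\frac{p(\omega)}{|\det(j\omega I-A_c)|^2},
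\]
where $p$ is a polynomial of degree $2(n+k)$. The denominator is even and $H_T(-\omega)=-H_T(\omega)^T$. Hence, with $\zeta$ running over the roots of $p$,
\[
\prod_{i=1}^m\Big|\frac{\lambda_i+\eta}{\lambda_i-\eta}\Big|=\Big|\frac{p(-\omega)}{p(\omega)}\Big|\le\prod_\zeta\Big|\frac{\omega+|\zeta|}{\omega-|\zeta|}\Big| .
\]
The function $\log|\frac{\xi+1}{\xi-1}|$ is nonnegative for $\xi>0$, and its integral against $d\xi/\xi$ is $\pi^2/2$. Therefore
\[
\int_{\mathcal G}\sum_{i=1}^{m-1}\log\Big|\frac{\lambda_i+\eta}{\lambda_i-\eta}\Big|\,\frac{d\omega}\omega\le\pi^2(n+k).
\]
Choose $K$ so that $[1/K,K]$ carries a fraction $1-\delta$ of the integral $\pi^2/2$. Integrate the last inequality against $d\eta/\eta$ over $[c_0\epsilon/(2K),\,CK/(\delta\ell)]$. By (\ref{eq:window}),
\[
(m-1)(1-\delta)\big((1-\delta)\ell-C_\delta\big)\le2(n+k)\Big(\log\frac1{\epsilon\ell}+C_\delta\Big).
\]
Since $\ell\to\infty$ and $\delta$ is arbitrarily small, both lower bounds follow.

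\emph{Upper bounds.} The bound in (b) follows from Theorem~\ref{thm:band}(a), applied with a number between $t$ and $\tau(\gamma)$.

For (a) we assign slow poles to the channels in rotation. Fix $X_0\in\mathcal D$ and $\beta>0$ with $X_0+\beta I<\gamma I$. For a large constant $K$, put
\[
q=(K\epsilon\ell)^{2/(m-1)},\qquad d=\Big\lceil\frac{\ell}{\log(1/q)}\Big\rceil+m,\qquad
N(s)=\frac\beta\ell\sum_{i=1}^d\frac{q^i}{s+q^i}e_ie_i^T ,
\]
where the coordinate vectors $e_i$ are indexed modulo $m$. Then $q\to0$, and eventually $d\le\ell$. Lemma~\ref{lem:slow}(b) gives a controller of order at most $d+C\le(1+o(1))\kappa+C$. It remains to verify (\ref{eq:chain}) for $\omega_0\le\omega\le C\epsilon$.

Write $\omega=q^r$, so that $0\le r\le d-m$. The matrix $H_N(\omega)$ is diagonal. Call its entries $h_l$, and put $g_l=h_l+\omega$. Let $i_l$ be the integer in $(r-m/2,\,r+m/2]$ congruent to $l$ modulo $m$. Then
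\[
g_l\ge\frac c\ell\,q^{|r-i_l|}.
\]
This comes from the pole with index $i_l$ when $i_l\ge1$, and from the term $\omega$ when $i_l\le0$.

For $l\ne l'$ we have $|r-i_l|+|r-i_{l'}|\le m-1$. Indeed, the sum is $|i_l-i_{l'}|$ if the two integers lie on opposite sides of $r$, and is at most $m/2+(m/2-1)$ otherwise. Hence
\[
\sqrt{g_lg_{l'}}\ge\frac c\ell\,q^{(m-1)/2}=cK\epsilon\qquad(l\ne l').
\]

By (\ref{eq:slow}), $H_T\ge c\operatorname{diag}(g_l)$, the matrix $G$ is bounded, and the imaginary part of its $l$th column is $O(g_l)$. Since $S_\epsilon(E)$ is real and skew-symmetric, the second term of (\ref{eq:chain}) has diagonal entries $O(\epsilon g_l)$. Its other entries are $O(\epsilon)=O(\sqrt{g_lg_{l'}}/K)$. None of these constants depends on $K$.

After multiplication on both sides by $\operatorname{diag}(g_l)^{-1/2}$, the left side of (\ref{eq:chain}) is at least $(c-C\epsilon-C/K)I$. This is positive definite for large $K$ and small $\epsilon$.
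\end{proof}

\begin{thebibliography}{99}
\bibitem{LP} A. Lanzon and I. R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Trans. Automatic Control}, vol. 53, no. 4, 2008.
\bibitem{PL} I. R. Petersen and A. Lanzon, ``Feedback control of negative-imaginary systems,'' \emph{IEEE Control Systems Magazine}, vol. 30, no. 5, 2010.
\bibitem{Mabrok} M. Mabrok, A. G. Kallapur, I. R. Petersen and A. Lanzon, ``A generalized negative imaginary lemma and Riccati-based static state-feedback negative imaginary synthesis,'' \emph{Systems \& Control Letters}, vol. 77, 2015.
\bibitem{DP18} J. Dannatt and I. R. Petersen, ``Negative imaginary state feedback control with a prescribed degree of stability,'' \emph{Proc. IEEE Conf. Decision and Control}, 2018; arXiv:1807.07212.
\bibitem{Shi} K. Shi, I. R. Petersen and I. G. Vladimirov, ``Necessary and sufficient conditions for state feedback equivalence to negative imaginary systems,'' arXiv:2109.11273.
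\bibitem{SSNI} A. Lanzon, Z. Song, S. Patra and I. R. Petersen, ``A strongly strict negative-imaginary lemma for non-minimal linear systems,'' \emph{Communications in Information and Systems}, vol. 11, 2011.
\bibitem{Xiong} J. Xiong, J. Lam and I. R. Petersen, ``Output feedback negative imaginary synthesis under structural constraints,'' \emph{Automatica}, vol. 71, 2016.
\bibitem{Kurawa} S. Kurawa, P. Bhowmick and A. Lanzon, ``Dynamic output feedback controller synthesis using an LMI-based $\alpha$-strictly negative imaginary framework,'' \emph{Proc. Mediterranean Conf. Control and Automation}, 2019.
\bibitem{SL} G. Salcan-Reyes and A. Lanzon, ``Negative imaginary synthesis via dynamic output feedback and static state feedback: a Riccati approach,'' \emph{Automatica}, vol. 104, 2019.
\bibitem{DP} J. Dannatt and I. R. Petersen, ``Output feedback controller synthesis for negative imaginary systems,'' arXiv:1903.11711, 2019.
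\bibitem{KZL} S. Z. Khong, D. Zhao and A. Lanzon, ``Converse negative imaginary theorems,'' arXiv:2306.02016.
\bibitem{Kirillov} O. N. Kirillov, \emph{Nonconservative Stability Problems of Modern Physics}. De Gruyter, 2013.
\bibitem{Patra} S. Patra and A. Lanzon, ``Stability analysis of interconnected systems with `mixed' negative-imaginary and small-gain properties,'' \emph{IEEE Trans. Automatic Control}, vol. 56, no. 6, 2011.
\bibitem{FW} B. A. Francis and W. M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol. 12, 1976.
\bibitem{Bode} H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{Newman} D. J. Newman, ``Rational approximation to $|x|$,'' \emph{Michigan Mathematical Journal}, vol. 11, 1964.
\bibitem{Oustaloup} A. Oustaloup, F. Levron, B. Mathieu and F. M. Nanot, ``Frequency-band complex noninteger differentiator: characterization and synthesis,'' \emph{IEEE Trans. Circuits and Systems I}, vol. 47, no. 1, 2000.
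\bibitem{Kimura} H. Kimura, \emph{Chain-Scattering Approach to $H^\infty$ Control}. Birkh\"auser, 1997.
\bibitem{ZDG} K. Zhou, J. C. Doyle and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\end{thebibliography}

\end{document}
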